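# How Small an Effect Can Matched Differences-in-Differences Detect? A Four-Thirds Law for Probit Outcomes with Bounded Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy changes are often evaluated by differences-in-differences (DID), and the outcome is often binary. Keele, Small, Hsu and Fogarty (2019) give an exact test for matched quadruples in which every set has its own level, group difference and time trend, additive on the logit scale. We ask how far this can be carried to the probit scale, allowing $m$ subjects in each of the four cells of a set. Suppose the effect is constant, and the three untreated indices lie in a known box on which their density is bounded away from zero. We prove that the set of effects indistinguishable from the true one, with any number of matched sets, contains and is contained in intervals of length $\exp\{-\Theta(m^{4/3}\log m)\}$. No fixed set size restores identification, but the ambiguity falls faster than exponentially. For quadruples, we also find the largest effect that can be hidden, to third order as heterogeneity shrinks. Finally, for logit quadruples with unrestricted biases and effects, we give sharp bounds on the average effect on the treated.

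## 1 Assessing the effect of a policy change on a binary outcome

Did election day registration raise turnout in Wisconsin? A common way to answer such a question is to compare the change in turnout there with the change in a neighboring state. The comparison removes a stable difference between the states and a shared trend, provided these biases are additive on some scale. For a binary outcome, subject knowledge seldom says which scale that is.

### 1.1 Removing additive biases within matched sets

Keele et al. (2019) study this example with matched quadruples, each holding a treated and a control subject from before and after the change. They let the biases differ arbitrarily between quadruples. On the logit scale, conditioning eliminates them all, leaving McNemar's test and a simple sensitivity analysis. The authors stress that DID depends on functional form, and they leave tests of the average effect for binary outcomes as an open problem.

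### 1.2 Motivating a lower bound

The probit is the usual alternative to the logit. One might hope that a different statistic, or somewhat larger matched sets, would do for the probit what conditioning does for the logit.

The closest earlier work concerns panels with one nuisance parameter per unit. With two periods and bounded regressors, only the logit guarantees identification (Chamberlain 2010). Longer panels admit some other links, and in these panels the hypothesis of no effect can be tested under any link (Davezies, D'Haultfœuille and Mugnier 2020). For the probit, Dhaene and Weidner (2023) find numerically that exact moment conditions do not exist, and construct approximate ones. Chernozhukov et al. (2013) study how identified sets contract as panels lengthen, and Botosaru, Loh and Muris (2026) compute them. Beyhum et al. (2026) obtain exponentially small bias for average effects under analyticity conditions. Dano, Honoré and Weidner (2025) allow general patterns of fixed effects, but under the logit. We know of no earlier matching upper and lower rates for DID, where each set has three nuisance parameters.

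We establish such rates for the probit with bounded biases. Section 2 gives the model. Section 3 states the main theorem and two results for quadruples, and Section 4 illustrates them. The longer proofs are in the appendix.

## 2 Binary Differences-in-Differences in Matched Sets

### 2.1 Notation and model

There are $I$ independent matched sets. Each has $m$ treated and $m$ control subjects in each of two periods, so $m=1$ gives quadruples. Let $G$ be a smooth distribution function with $G'>0$ and $G(-z)=1-G(z)$. Within set $i$, outcomes are independent, and a subject in group $Z\in\{0,1\}$ and period $t$ has the event with probability
$$G\{\mu_i+\beta_iZ+\alpha_i1(t=2)+\tau Z1(t=2)\}.$$
With logistic $G$ and $\tau=0$, this is the model of Keele et al. (2019, §3.5) without hidden bias.

Let $Y_1$ count events among the treated in period 1, $Y_2$ events among controls in period 2, $Y_3$ *non*-events among controls in period 1, and $Y_4$ events among the treated in period 2. Dropping $i$, put $x=(\mu+\beta,\ \mu+\alpha,\ -\mu)$. The counts are independent binomials with probabilities
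$$G(x_1),\quad G(x_2),\quad G(x_3),\quad G(x_1+x_2+x_3+\tau).$$
For logit quadruples, the patterns $(0,0,0,1)$ and $(1,1,1,0)$ have odds $e^\tau$ whatever $x$ is. This is the basis of the McNemar test.

For the probit, $G=\Phi$ with density $\varphi$. We assume that $x$ lies in a known compact box $X\subset\mathbb R^3$ with nonempty interior. The true effect $\tau_0$ satisfies $|\tau_0|\le T$. The vectors $x$ are drawn independently from an unknown distribution $\nu$ whose density on $X$ is at least $\rho_0>0$.

### 2.2 What the data can distinguish

The *identified set* $\Theta_m$ consists of the $\tau$ for which some distribution $\nu'$ on $X$ gives $(Y_1,\dots,Y_4)$ the same law as $(\nu,\tau_0)$ does.

Call a test of $\tau=0$ valid if it has level $\alpha$ for every choice of the $I$ vectors in $X$. If $0\in\Theta_m$, averaging over $\nu'$ shows that every valid test has power at most $\alpha$, for every $I$.

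If $0\notin\Theta_m$, a valid test has power tending to one. It rejects when the empirical law of the counts is farther than $(\alpha I)^{-1/2}$, in Euclidean distance, from the compact convex hull of the null laws. Validity follows from Markov's inequality, because the empirical law has mean squared error at most $1/I$.

Let $\mathcal P_m$ be the real polynomials $Q(w_1,w_2,w_3,y)$ of degree at most $m$ in each variable, and write
$$F_Q(x;\tau)=Q\{\Phi(x_1),\Phi(x_2),\Phi(x_3),\Phi(x_1+x_2+x_3+\tau)\}.$$
Binomial probabilities span the polynomials of degree at most $m$, so the $F_Q$ are exactly the expectations of statistics of one set. Thus $\tau\in\Theta_m$ if and only if, for some $\nu'$ on $X$,
$$\int F_Q(x;\tau)\,d\nu'=\int F_Q(x;\tau_0)\,d\nu\quad\text{for all }Q\in\mathcal P_m.\tag{1}$$
In particular, $\Theta_m$ decreases with $m$. This linear view of nuisance parameters is standard (Honoré and Tamer 2006; Bonhomme 2012).

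Finally, let $\|Q\|$ be the sum of the absolute coefficients of $Q$, and put
$$|Q|_\tau=\max_{x\in X}|F_Q(x;\tau)|,\qquad Q^{[j]}=\frac1{j!}\frac{\partial^jQ}{\partial y^j},\qquad N_m=m^{4/3}\log(2m).$$

## 3 Limits on Inference for Binary DID

### 3.1 Bounds for matched sets of any size

**Theorem 1.** *Under the probit assumptions of §2.1, there are positive constants $c_*,C_*,m_0$, depending only on $X$, $T$ and $\rho_0$, such that:*

*(a) for every $m\ge1$, $\Theta_m$ contains every $\tau$ with $|\tau-\tau_0|\le e^{-C_*N_m}$;*

*(b) for every $m\ge m_0$, every $\tau\in\Theta_m$ satisfies $|\tau-\tau_0|\le e^{-c_*N_m}$.*

The exponent reflects four cells and three biases. A statistic has about $m^4$ coefficients, while cancelling the biases to order $K$ imposes about $K^3$ conditions. This suggests $K\approx m^{4/3}$.

The count alone proves neither part. For the logit, one statistic cancels the biases to every order, and (a) must exclude anything similar for the probit. For (b), a statistic that cancels the biases might cancel the effect as well. The following inequality, proved in §A.2, addresses both difficulties.

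**Lemma 1.** *For $\tau$ in a fixed bounded interval, there are $C_0$ and $n_0\ge2$, depending only on that interval and $X$, with the following property. If $m,s\ge1$ and $n\ge n_0$ are integers with $sn^3>m$, then every $Q\in\mathcal P_m$ satisfies*
$$\|Q\|\le n^{C_0mn}\max_{0\le j<s}|Q^{[j]}|_\tau .$$

Taking $s=1$ and the smallest permitted $n$ gives, for all $m\ge1$,
$$|Q|_\tau\ge e^{-C_1N_m}\|Q\|.\tag{2}$$

We now derive (a). Suppose $|\tau-\tau_0|\le1$ and $\tau\notin\Theta_m$. Separating the true law from the convex hull of the laws with effect $\tau$ gives $Q\in\mathcal P_m$ with
$$\|Q\|=1,\qquad F_Q(\cdot\,;\tau)\le0\ \text{ on }X,\qquad \int F_Q(x;\tau_0)\,d\nu>0 .$$
For real arguments, each first partial derivative of $F_Q$ is at most $m$ in absolute value. Hence $\int|F_Q(x;\tau)|\,d\nu\le m|\tau-\tau_0|$.

Put $h=|Q|_\tau\le1$. The same derivative bound gives $|F_Q(\cdot\,;\tau)|\ge h/2$ on a part of $X$ with volume at least a constant times $(h/m)^3$. Therefore $|\tau-\tau_0|$ is at least a constant times $h^4/m^4$. By (2), it exceeds $e^{-C_*N_m}$ for a suitable $C_*$. This proves (a). Part (b) is proved in §A.3.

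### 3.2 An exact constant for quadruples

The constants in Theorem 1 are not explicit. For quadruples with little heterogeneity, the worst case can be computed.

Write the four indices as $\eta=(x_1,x_2,x_3,x_1+x_2+x_3+\tau)$, and fix a baseline $\eta^*$ with no effect. Call $\tau\ge0$ *masked at radius $r$* if two distributions on $\{\eta:\max_k|\eta_k-\eta_k^*|\le r\}$, one with effect $0$ and one with effect $\tau$, give a quadruple the same law. Let $\tau^*(r)$ be the supremum of the masked effects. The relevant feature of the link is its Schwarzian derivative,
$$S=G'''/G'-\tfrac32(G''/G')^2 .$$

**Theorem 2.** *Let $m=1$, let $G$ be any link as in §2.1, and let $S_{(1)}\le\dots\le S_{(4)}$ be the ordered values of $S(\eta^*_k)$. As $r\to0$,*
$$\tau^*(r)=\frac{S_{(4)}+S_{(3)}-S_{(2)}-S_{(1)}}{12}\,r^3+o(r^3).$$

The proof is in §A.4. For the logit, $S=-1/2$ and the constant vanishes. For the probit, $S(\eta)=-1-\eta^2/2$.

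This quantifies part of the informal ranking of patterns in Figure 1 of Keele et al. Their case A has neither a baseline gap nor a trend, and the cubic term is zero. In cases B and C, the baseline event probabilities are $\Phi(a)$ in two cells and $\Phi(a')$ in the other two. The cubic term is then $|a^2-a'^2|r^3/12$.

### 3.3 Average effects when effects vary

Now return to logit quadruples. Let $x$ range over all of $\mathbb R^3$, and let the treated subject in period 2 have an arbitrary event probability $p\in(0,1)$. The pairs $(x,p)$ are drawn independently from an unknown distribution. The average effect on the treated is $\theta=E\{p-G(x_1+x_2+x_3)\}$.

**Proposition 3.** *In this model, the values of $\theta$ compatible with the law of a quadruple are exactly those with*
$$\Pr(Y_1=Y_2=Y_3=1)<\Pr(Y_4=1)-\theta<1-\Pr(Y_1=Y_2=Y_3=0).$$

To see this, put $w_k=G(x_k)$. Then
$$G(x_1+x_2+x_3)=\frac{w_1w_2w_3}{w_1w_2w_3+(1-w_1)(1-w_2)(1-w_3)} .$$
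The denominator is less than one, which gives both inequalities.

For sharpness, associate a type of quadruple with each $y\in\{0,1\}^4$. For $k\le3$, take $x_k=3L$ if $y_k=1$ and $x_k=-L$ otherwise, and take $p=G\{(2y_4-1)L\}$. As $L\to\infty$, the $16\times16$ matrix of their laws tends to the identity. All sixteen observed probabilities are positive, so for large $L$ the observed law is exactly a mixture of these types, with weights tending to those probabilities.

The counterfactual probability of a type tends to one unless $y_1=y_2=y_3=0$. The right-hand bound is therefore approached. Using $L$ and $-3L$ in place of $3L$ and $-L$ approaches the left-hand bound, and mixing gives all values in between.

Davezies, D'Haultfœuille and Laage (2021) study the related partial identification of average effects in logit panels with a common slope.

### 3.4 Remarks on hidden bias

None of these lower bounds needs a hidden confounder, so each persists when one is allowed. In the outcome model of Keele et al., a term $\delta_tu$ is added to each index, with $u\in[0,1]$. Suppose $|\delta_t|\le\delta$ and the association of $u$ with treatment is unrestricted. This term can shift the DID contrast of the indices by any amount up to $2\delta$.

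Under the logit, the two informative patterns then have null odds at most $e^{2\delta}$. A true effect $\tau_0>2\delta$, free of hidden bias, eventually survives the sensitivity analysis. Under the probit assumptions of Theorem 1, apply part (a) with $\tau=2\delta$. If $2\delta<\tau_0\le2\delta+e^{-C_*N_m}$, no valid sensitivity analysis has power above its level.

## 4 Illustration: Voter Turnout

The numbers in this section are hypothetical.

First consider two probit populations of quadruples. In both, the period 1 indices for control and treated subjects are $(-0.5,0.5)$.

- In the first population there is no effect. The period 2 indices are $(1,2)$ or $(-2,-1)$ with equal probability.
- In the second, about 28.3% of quadruples have period 2 indices near $(-0.643,0.643)$, an effect of about $0.29$. The rest are split equally between the limiting cases $\alpha_i=\pm\infty$, where both subjects vote or neither does.

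In each population, only the treated subject votes in period 2 with probability $0.155$, and only the control with probability $0.019$. The other two outcomes are equally likely. With strong heterogeneity, then, a masked effect need not be small.

Next consider logit quadruples in which turnout is 70% in every untreated cell. By Proposition 3, counterfactual turnout could be anywhere between 14.7% and 93.7%. Any true gain below 23.7 percentage points is matched exactly by a population with a negative average effect. By the law of large numbers, a test that has level $\alpha$ whenever the $I$ set-specific effects average at most zero has limiting power at most $\alpha$ against such a gain. For comparison, Keele et al. estimate a gain of 10.3 points.

## 5 Discussion

The logit test of Keele et al. detects every constant nonzero effect, given enough quadruples. Under the probit assumptions used here, no test does so at any fixed set size, and Theorem 1 gives the rate at which larger sets close the gap. Proposition 3 shows that their question about average effects, posed for the treated, has no generally consistent solution without further assumptions.

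These results concern identification. We do not bound the number of sets needed to detect an effect near the threshold, and we do not determine the constant in the exponent. Theorem 1(b) uses both the known box and the lower bound on the density. An investigator who models the biases as smooth functions of covariates can pool across sets, and our lower bounds need not apply to that analysis.

# Appendix

## A.1 Standard estimates

For $z\in\mathbb C^3$, write $|z|=\max_k|z_k|$. Fix $b\ge1$ with $X\subset\{|z|\le b\}$. The constant $C$ may change between occurrences, but does not depend on $m,n,s$ or $Q$. All estimates are uniform for bounded $\tau$.

The function $\Phi$ is entire, with $|\Phi(\zeta)|\le e^{|\zeta|^2}$. Hence, for $Q\in\mathcal P_m$,
$$|F_Q(z;\tau)|\le\|Q\|e^{Cm(1+|z|^2)}.\tag{3}$$

Suppose $F$ is entire and $|F|\le B$ on $|z|\le R$. Let $V$ be the sum of its Taylor terms of total degree less than $K$. Cauchy's estimate on complex lines through the origin gives
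$$|F(z)-V(z)|\le2B(|z|/R)^K\qquad(|z|\le R/2).\tag{4}$$

For any polynomial $V$ of total degree less than $K$, and $R\ge1$,
$$\max_{|z|\le R}|V|\le(CR)^K\max_X|V|,\qquad \max_X|V|\le K^3\|V\|_2,\tag{5}$$
where $\|\cdot\|_2$ refers to the uniform distribution on $X$. For the first inequality, rescale $X$ to $[-1,1]^3$ and expand in products of Chebyshev polynomials. Each coefficient is at most $8\max_X|V|$, and $|T_j(\zeta)|\le(2|\zeta|+1)^j$. For the second, expand in products of Legendre polynomials and use Cauchy–Schwarz with $\sum_{j<K}(2j+1)=K^2$.

## A.2 Proof of Lemma 1

Over the complex numbers, the first three probabilities correspond to many values of the fourth. We find $n^3$ well separated values using indices of size $O(\sqrt n)$, and then interpolate. The use of many preimages to bound a polynomial is borrowed from work on graphs of entire functions of one variable (Coman and Poletsky 2007). Throughout, $n$ is sufficiently large.

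**Step 1: distinguishable zeros of $\Phi$.** We have $\Phi(-z)=\varphi(z)H(z)$, where $H(z)=\int_0^\infty e^{-zt-t^2/2}dt$. Since $|e^{-t^2/2}-1+t^2/2|\le t^4/8$,
$$zH(z)=1-z^{-2}+O(|z|^{-4})\qquad(\operatorname{Re}z\ge|z|/2).\tag{6}$$
For a large integer $a$ and $|v|\le1$, put
$$u=2\pi\mathrm ia-\tfrac12\log(8\pi^2\mathrm ia)+v,\qquad z=\sqrt{2u},$$
using principal branches. As $a\to\infty$, $\arg z\to\pi/4$, and (6) gives
$$\Phi(-z)=e^{-u}(4\pi u)^{-1/2}\{1+o(1)\}\to e^{-v}$$
uniformly in $v$. By Rouché's theorem, $\Phi(-z)=1$ for some such $v$. This yields a zero $z_a$ of $\Phi$ with $|z_a|^2\sim4\pi a$ and $\operatorname{Im}z_a^2=4\pi a+O(1)$.

Define $\kappa_a=z_a/\varphi(z_a)$. Because $\varphi(z_a)H(z_a)=1$, equation (6) gives $\kappa_a=1-z_a^{-2}+O(a^{-2})$.

Let $\mathcal A=\{L(n+1),L(n+2),\dots,2Ln\}$ for a large integer $L$. For distinct $a,a'\in\mathcal A$, the difference $|z_a^{-2}-z_{a'}^{-2}|$ is at least a constant times $L/(Ln)^2$. The error terms are $O\{(Ln)^{-2}\}$, and neither constant depends on $L$. Fixing $L$ large enough gives
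$$|\kappa_a-\kappa_{a'}|\ge 1/(Cn^2),\qquad |z_a|\le C\sqrt n .\tag{7}$$

**Step 2: distinct branches.** We have $|\varphi(z_a)|\ge e^{-Cn}$, and $|\varphi'|\le e^{Cn}$ within distance one of $z_a$. Thus $\Phi$ has a holomorphic inverse $g_a$ on a disc $|w|\le e^{-Cn}$, with $g_a(0)=z_a$ and $|g_a-z_a|\le1$. For $\mathbf a\in\mathcal A^3$, define
$$f^{\mathbf a}(w)=\Phi\{g_{a_1}(w_1)+g_{a_2}(w_2)+g_{a_3}(w_3)+\tau\}.$$
By Cauchy's estimate on the polydisc of half the radius, these $n^3$ functions and their derivatives through order three are bounded there by $e^{Cn}$. Their first partial derivatives at zero have modulus at least $e^{-Cn}$, because $|\varphi(\zeta)|^{\pm1}\le Ce^{|\zeta|^2/2}$.

Writing partial derivatives as subscripts, the chain rule gives, at $w=0$ and for $l\ne k$,
$$\frac{f^{\mathbf a}_{kk}}{f^{\mathbf a}_k}-\frac{f^{\mathbf a}_{kl}}{f^{\mathbf a}_l}=\frac{g_{a_k}''(0)}{g_{a_k}'(0)}=\kappa_{a_k}.$$
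By (7) and the derivative bounds, any two of the functions differ by at least $e^{-Cn}$ in some Taylor coefficient of degree one or two.

**Step 3: separated values.** Substitute $w=\rho(t,t^3,t^9)$, with $t\in[0,1]$ and small $\rho>0$, into the quadratic Taylor polynomial of each difference $f^{\mathbf a}-f^{\mathbf a'}$. Distinct monomials become distinct powers of $t$. The result has degree at most 18 and a coefficient of modulus at least $\rho^2e^{-Cn}$.

These polynomials have at most $9n^6$ roots in all. Choose $t\in[0,1]$ at distance at least $1/(20n^6)$ from every root $\zeta$, so that $1+|\zeta|\le41n^6|t-\zeta|$. Factoring shows that each polynomial's modulus at $t$ is at least $(41n^6)^{-18}$ times its largest absolute coefficient.

The Taylor remainder is at most $\rho^3e^{Cn}$. Taking $\rho=e^{-C'n}$ with $C'$ large therefore gives a point $w^*$ at which all $n^3$ values are at least $e^{-Cn}$ apart. By the derivative bounds, after enlarging $C$ they remain so on a polydisc $\mathcal D$ of radius $e^{-Cn}$ about $w^*$.

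**Step 4: interpolation.** Choose $R=C\sqrt n$ to exceed $b$ and every $|z_a|+1$ with $a\in\mathcal A$. Put
$$E=\max_{j<s}\ \max_{|z|\le R}|F_{Q^{[j]}}(z;\tau)| .$$
For $w\in\mathcal D$, every $\mathbf a$ and every $j<s$, we have $|Q^{[j]}\{w,f^{\mathbf a}(w)\}|\le E$.

Since $sn^3\ge m+1$, we can list $m+1$ nodes from the values $f^{\mathbf a}(w)$, each repeated at most $s$ times, with repetitions adjacent. The usual recursion bounds the divided differences of $Q(w,\cdot)$ on consecutive nodes by $(2e^{Cn})^mE$. The nodes have modulus at most $e^{Cn}$, so Newton's interpolation formula bounds every coefficient of $Q(w,\cdot)$ by $e^{Cmn}E$.

Each of these coefficients is a polynomial in $w$ of total degree at most $3m$. Cauchy's estimate on $\mathcal D$, followed by re-expansion about zero, gives
$$\|Q\|\le e^{Cmn}E.\tag{8}$$

**Step 5: return to real indices.** Let $P=Q^{[j]}$, so $\|P\|\le2^m\|Q\|$. Fix a large constant $\Lambda$. By (3), $|F_P|\le B=e^{Cmn}\|Q\|$ on $|z|\le\Lambda R$. Equations (4) and (5) give, for $|z|\le R$,
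$$|F_P(z;\tau)|\le(CR)^K\Big\{|P|_\tau+2B\Big(\frac b{\Lambda R}\Big)^K\Big\}+2B\Lambda^{-K}\le(CR)^K|P|_\tau+4Be^{-K}.$$
The last inequality holds for large $\Lambda$ because the constant in (5) depends only on $X$.

Take $K=\lceil C''mn\rceil$, with $C''$ so large that the last term contributes at most $\|Q\|/2$ to (8). Then
$$\|Q\|\le2e^{Cmn}(CR)^K\max_{j<s}|Q^{[j]}|_\tau\le n^{C_0mn}\max_{j<s}|Q^{[j]}|_\tau .\qquad\square$$

## A.3 Proof of Theorem 1(b)

Let $\tau\in\Theta_m$ and $d=\tau_0-\tau$. Taking $Q=y$ in (1) gives $|d|\le6b$, so $\tau$ lies in a fixed bounded interval. With $C_0$ from Lemma 1, fix an integer $s$ such that $2C_0s^{-1/3}\le1/28$. Put $c=1/(56s)$ and $J=8s$. Constants in $O(\cdot)$ may now depend on $s$.

We first show that, for all large $q$, no $\tau\in\Theta_{4q}$ satisfies
$$e^{-2cN_q}\le|d|\le e^{-cN_q}.\tag{9}$$
Suppose one does, and write $\varepsilon=e^{-N_q/7}$.

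**Step 1: smallness passes from $\tau$ to $\tau_0$.** Let $P\in\mathcal P_{2q}$. Applying (1) to $P^2$ and using the density bound gives $\|F_P(\cdot\,;\tau_0)\|_2=O(|P|_\tau)$.

Truncate the Taylor series of $F_P(\cdot\,;\tau_0)$ below degree $q^2$. By (3) and (4) with $R=eb$, the error on $X$ is at most $\|P\|e^{O(q)-q^2}$. By (2), this is at most $e^{-q^2/2}|P|_{\tau_0}$. Apply the second inequality in (5) and absorb this error to obtain
$$|P|_{\tau_0}\le A|P|_\tau\quad\text{for all }P\in\mathcal P_{2q},\qquad 1\le A=O(q^6).\tag{10}$$

**Step 2: a small polynomial with a much larger derivative.** Let $K=\lfloor q^{4/3}\rfloor$. Requiring $F_Q(\cdot\,;\tau)$ to have no Taylor terms of degree less than $K$ imposes at most $K^3<(q+1)^4$ real linear conditions. Some $Q\in\mathcal P_q$ with $\|Q\|=1$ satisfies them. This is the auxiliary polynomial construction of transcendence theory. Equations (3) and (4) with $R=q^{1/6}$ give
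$$|Q|_\tau\le\exp\{O(q^{4/3})-\tfrac16K\log q\}\le\varepsilon .$$

Put $M=\max_{j\le J}|d|^j|Q^{[j]}|_\tau$. Apply Lemma 1 with $n=\lfloor(q/s)^{1/3}\rfloor+1$, for which $C_0qn\log n\le2C_0s^{-1/3}N_q$. With (9), this gives
$$M\ge e^{-2csN_q}e^{-N_q/28}=\sqrt\varepsilon.\tag{11}$$

**Step 3: shifting the effect.** Write $w=(\Phi(x_1),\Phi(x_2),\Phi(x_3))$. Let $y_0$ and $y_1$ be the fourth probabilities at $x$ under $\tau$ and $\tau_0$, respectively. Both lie in a fixed compact subinterval of $(0,1)$, on which $\psi=\varphi\circ\Phi^{-1}$ is positive and analytic.

By Bernstein's theorem, a function analytic on a compact interval can be uniformly approximated by polynomials with error decreasing geometrically in the degree (Trefethen 2013, Theorem 8.2). Choose $\tilde\psi$ of degree at most $q/J$ with error at most $\omega=e^{-c'q}$, where $c'>0$ is fixed. For large $q$, $|d|\le\omega$. For $t=0,\dots,J$, define
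$$Q_t=\sum_{j=0}^J\{td\,\tilde\psi(y)\}^jQ^{[j]}\in\mathcal P_{2q},\qquad U(x,h)=\sum_{j=0}^J(hd)^jQ^{[j]}(w,y_0).$$
For bounded $h$ and $y\in[0,1]$, truncating the expansion of $Q(w,y+hd)$ after order $J$ leaves an error $O(2^q|d|^{J+1})$. This is $O(\varepsilon)$, because $c(J+1)>1/7$.

Also, $\partial U/\partial h=O(M)$ for bounded $h$, and
$$y_1+td\,\tilde\psi(y_1)=y_0+d\{(t+1)\psi(y_0)+O(\omega)\}.$$
It follows that, uniformly on $X$,
$$F_{Q_t}(x;\tau)=U\{x,t\psi(y_0)\}+O(\omega M),$$
$$F_{Q_t}(x;\tau_0)=U\{x,(t+1)\psi(y_0)\}+O(\omega M+\varepsilon).$$

Let $u_t=\max_X|U\{x,t\psi(y_0)\}|$. Then $u_0\le\varepsilon$, and (10) applied to $Q_t$ gives
$$u_{t+1}\le Au_t+O\{A(\omega M+\varepsilon)\}.$$
Hence $\max_{t\le J}u_t=O\{A^J(\omega M+\varepsilon)\}$.

The coefficients of a polynomial of degree $J$ are bounded by a constant times its largest absolute value at $0,\dots,J$. Since $\psi$ is bounded below, $M=O(\max_{t\le J}u_t)$. As $A^J\omega\to0$, we conclude that $M=O(q^{6J}\varepsilon)$. This contradicts (11), so (9) is impossible for all $q$ at least some $q_0$.

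**Step 4: all remaining distances.** The sets $\Theta_m$ decrease, and $N_{q+1}\le2N_q$ for large $q$. The ranges (9) with $q_0\le q\le m/4$ therefore overlap. Together they exclude
$$e^{-2cN_{\lfloor m/4\rfloor}}\le|d|\le d_0,\qquad d_0=e^{-cN_{q_0}}.$$

Finally, choose a polynomial $g$ within $d_0/9$ of $\Phi^{-1}$ on the compact range of the cell probabilities. For $Q=g(y)-\sum_kg(w_k)$, the function $F_Q$ is within $4d_0/9$ of the effect. Once $m\ge\deg g$, equation (1) gives $|d|<d_0$. Since $N_{\lfloor m/4\rfloor}\ge N_m/10$ for large $m$, part (b) follows. $\square$

## A.4 Proof of Theorem 2

Let $\sigma=(-1,-1,-1,1)$ and $h_k=\sigma_k(\eta_k-\eta_k^*)$, so that $\tau=\sum_kh_k$. Write $S_k=S(\eta_k^*)$ and $D=S_{(4)}+S_{(3)}-S_{(2)}-S_{(1)}$. Let $e_j$ denote the $j$th elementary symmetric polynomial.

With $p_k=G(\eta_k)$, $p_k^*=G(\eta_k^*)$ and derivatives evaluated at $\eta_k^*$, Taylor expansion gives
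$$v_k:=\frac{\sigma_k(p_k-p_k^*)}{G'+\{G''/(2G')\}(p_k-p_k^*)}=h_k+\frac{S_k}6h_k^3+O(r^4).$$

Call a polynomial *multi-affine* if it has degree at most one in each variable. For small $r$, the four denominators above are positive. Multiplying by their product gives a bijection from multi-affine polynomials in $v$ to those in $p$, and it preserves signs. By separation, $\tau$ is not masked if and only if some multi-affine $W(v)$ is nonpositive at effect $0$ and positive at effect $\tau$, throughout the radius $r$ region.

**Upper bound.** Let $\bar S$ be a median of the $S_k$, so that $\sum_k|S_k-\bar S|=D$. The identity $\sum h_k^3=3e_3+e_1(e_1^2-3e_2)$ gives
$$\sum_k\Big\{1-\frac{(S_k-\bar S)r^2}8\Big\}v_k-\frac{\bar S}2e_3(v)=\tau\{1+O(r^2)\}+\sum_k\frac{S_k-\bar S}6\Big(h_k^3-\frac34r^2h_k\Big)+O(r^4).$$
For $|h|\le r$, we have $|h^3-\frac34r^2h|\le r^3/4$. The last sum is thus at most $Dr^3/24$ in absolute value. After subtracting a constant, the left side separates zero from every $\tau>Dr^3/12+O(r^4)$.

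**Lower bound.** Fix $t>0$, and suppose $tr^3$ is not masked along a sequence $r\to0$. Put $\xi=v/r$ and $\chi(\xi)=\sum_kS_k\xi_k^3/6$. Then
$$\tau=r\,e_1(\xi)-r^3\chi(\xi)+O(r^4).$$
Write the separating polynomial as $A_re_1(\xi)/r^2+B_r(\xi)$, with $B_r$ in a fixed linear complement of $e_1$ among multi-affine polynomials. Normalize so that $|A_r|+\|B_r\|=1$, and pass to a subsequence converging to $(A,B)$.

Take any $\xi$ with $e_1(\xi)=0$ and $\max_k|\xi_k|<1$. Changing one coordinate by $O(r^2)$ produces a permitted point with effect $0$, or one with effect $tr^3$. Passing to the limit gives
$$A\chi+B\le0\le A(\chi+t)+B.\tag{12}$$
By continuity, this also holds when $\max_k|\xi_k|=1$.

Equation (12) implies $A\ge0$. If $A=0$, then $B$ vanishes on the hyperplane $e_1=0$ and is divisible by $e_1$. Being multi-affine, it is a constant multiple of $e_1$, and hence zero. This contradicts the normalization. Thus $A>0$, and $\chi+B/A$ takes values in $[-t,0]$.

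Relabel the cells so that $S_1\le\dots\le S_4$, and put $\xi=(-a,-a',a',a)$ with $a,a'\in[-1,1]$. Then $B$ has degree at most two in each of $a$ and $a'$, and
$$\chi=\{(S_4-S_1)a^3+(S_3-S_2)a'^3\}/6 .$$
Consider the distribution with mass $1/3$ at $1$ and $2/3$ at $-1/2$, and its reflection. Their first two moments agree, and their third moments are $1/4$ and $-1/4$. Draw $a,a'$ independently from the first distribution, and then from the second. The two expectations of $\chi+B/A$ differ by $D/12$, so $t\ge D/12$.

Therefore, for each $0<t<D/12$, the effect $tr^3$ is masked for all sufficiently small $r$. $\square$
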